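# The Price of Markov Policies for Test-Time Regret in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-time regret minimization, an agent knows a set of $M$ Markov decision processes and faces an unknown one of them for $H$ episodes. Mutti & Tamar (2024) study algorithms that adapt between episodes but run a Markov policy within each episode, and they regard this restriction as mild. In this paper, we determine its worst-case cost, up to logarithms and a factor of the episode length. Suppose that a set of tasks admits regret $R$ when memory can be used within episodes. For constant episode length, we prove that Markov policies achieve regret $\tilde O(\min\{MR,\ R+\sqrt R\,H^{1/4}\})$ on the same set, with no structural assumption. Under the usual separation and reachability conditions, they also achieve $\tilde O(R+\sqrt{RM})$. We show that both rates are tight. In particular, the restriction can turn constant regret into $H^{1/4}$, and this exponent is the worst possible.

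## 1. Introduction

Meta Reinforcement Learning (RL) aims to make learning on a new task fast by training on related tasks beforehand. Its methods differ in when they adapt. Some update a memory at every step (Duan et al., 2016; Zintgraf et al., 2021). Others fix a policy for a whole episode and revise it afterwards (Finn et al., 2017; Rakelly et al., 2019).

Mutti & Tamar (2024) analyze the second kind under perfect training. The agent knows $M$ Markov Decision Processes (MDPs) with episode length $T$, and it minimizes regret over $H$ episodes of an unknown test task among them. They show how the structure of the set yields *fast rates*, logarithmic in $H$ and sublinear in $M$. They describe the use of Markov policies as "only slightly restrictive", since the policy can still depend on all earlier episodes.

This view is plausible. Every task is fully observable and has an optimal Markov policy. The task never changes, so anything seen in one episode can be used in the next. We ask whether the view is correct:

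> *On a given set of tasks, how much regret can an agent lose by giving up memory within episodes?*

The answer is a geometric mean. Let $R\ge T$ be a regret that is achievable with memory. Markov policies may have to pay the geometric mean of $R$ and $T\sqrt H$, capped at $MR$. They never pay substantially more than $R$ plus this amount. Under separation and reachability, $T\sqrt H$ can be replaced by $TM$. Thus the restriction costs little when regret is at least $T\sqrt H$, but it can destroy a fast rate.

| Structure | Markov regret, on every set | Markov regret, on some set | Rate for constant $R,T,\lambda$ |
|---|---|---|---|
| None | $\tilde O\big(T\min\{MR,\ R+\sqrt{RT\sqrt H}\}\big)$ | $\tilde\Omega\big(\min\{MR,\ \sqrt{RT\sqrt H}\}\big)$ | $\min\{M,H^{1/4}\}$ |
| Separation, reachability | $\tilde O\big(TR+T\sqrt{RT\min\{M/\lambda^2,\sqrt H\}}\big)$ | $\tilde\Omega\big(\sqrt{RT\min\{M,\sqrt H\}}\big)$ | $\min\{\sqrt M,H^{1/4}\}$ |

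*Table 1. Results for sets of tasks that admit regret $R\ge T$ with memory. Here $\lambda$ is the separation parameter, and logarithms in $M,H$ are hidden.*

**Contributions.**

- We construct sets of tasks on which every Markov algorithm suffers polynomially more regret than an agent that remembers one state for one step (Section 4).
- We give a black-box reduction from algorithms with memory to Markov algorithms. It matches the lower bound in $R$, $M$ and $H$, and it does not depend on the number of states or actions (Sections 5.1–5.3).
- We show that task identification suffers no such gap. A loss polynomial in $M$ or $H$ arises only when memory lets the agent act well without identifying the task (Section 5.4).

All proofs are in Appendix A.

## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $L=\lceil3\log(2MH)\rceil$. The squared Hellinger distance is $D(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$. Its square root is a metric, and total variation is at most $\sqrt{2D}$. The symbols $O$ and $\Omega$ hide absolute constants only.

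### 2.1. Tasks and Policies

The agent knows a set $\mathcal M=(\mathcal M_i)_{i\in[M]}$ of finite MDPs $\mathcal M_i=(\mathcal S,\mathcal A,p_i,r_i,s_1,T)$ with rewards in $[0,1]$. After each action it observes an *outcome* $y$, consisting of the reward and the next state. We write $P_i(\cdot|s,a)$ for the law of the outcome, and
$$D_{ij}(s,a)=D\big(P_i(\cdot|s,a),P_j(\cdot|s,a)\big).$$

A policy *with memory* draws $a_t$ given the whole trajectory so far. A *Markov* policy draws it given $(t,s_t)$. Let $V_i(\pi)$ be the expected return of $\pi$ in $\mathcal M_i$, let $V_i^*$ be its maximum, and let $\Delta_i(\pi)=V_i^*-V_i(\pi)\in[0,T]$.

### 2.2. Test-Time Regret With and Without Memory

An algorithm $\mathbb A$ picks the policy $\pi_h$ for episode $h$ from the earlier episodes and a random seed. We take policies and algorithms to be defined on all histories, extending them arbitrarily where needed. The test-time regret is
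$$R_H(\mathcal M_i,\mathbb A)=\mathbb E_i\sum_{h=1}^H\Delta_i(\pi_h).$$
An algorithm is *Markov* if every $\pi_h$ is Markov. It still remembers all past episodes. We compare
$$R^{\rm mem}_H(\mathcal M)=\inf_{\mathbb A}\max_iR_H(\mathcal M_i,\mathbb A),\qquad R^{\rm Mk}_H(\mathcal M)=\inf_{\mathbb A\text{ Markov}}\max_iR_H(\mathcal M_i,\mathbb A).$$

## 3. Previous Results on Markov Policies and Fast Rates

Memory is useless in a known MDP $\mathcal M_0$. The *Markov projection* of a policy $\pi$ is
$$\bar\pi_t(a|s)=\mathbb P_{0,\pi}(a_t=a\mid s_t=s),$$
defined arbitrarily on null events. In $\mathcal M_0$, the policies $\pi$ and $\bar\pi$ give $(s_t,a_t)$ the same law for every $t$ (Derman & Strauch, 1966; Puterman, 1994, Theorem 5.5.1). The projection does not settle our question, because it depends on the unknown task and changes the joint law of the data.

Fast rates are known under two conditions (Chen et al., 2022; Mutti & Tamar, 2024).

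**Assumption 1 ($\lambda$-separation).** For all $i\ne j$, some pair $(s,a)$ has $\|(p_i-p_j)(\cdot|s,a)\|_1\ge\lambda$.

**Assumption 2 (Reachability).** In every task, every state has expected hitting time at most $T/2$ under some Markov policy. A state that is missed in the episode has hitting time greater than $T$.

Under these assumptions, Mutti & Tamar (2024) adapt an algorithm of Chen et al. (2022) to obtain $R_H^{\rm Mk}=\tilde O(TM^2/\lambda^4)$, and they give a lower bound linear in $M$. These bounds concern the hardest set of tasks. They do not compare the two kinds of algorithms on the same set.

## 4. A Lower Bound for Markov Algorithms

**Theorem 4.1 (Lower bound).** *There is an absolute constant $\Gamma_0$ with the following property. Let $T\ge9$ and $R\ge T$, and define either*
$$\text{(a)}\ \ \Gamma=\min\Big\{M,\sqrt{T\sqrt H/R}\Big\}\qquad\text{or}\qquad\text{(b)}\ \ \Gamma=\sqrt{T\min\{M,\sqrt H\}/R}.$$
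*If $\Gamma\ge\Gamma_0$, there is a set $\mathcal M$ of at most $M$ tasks, with ${\rm poly}(M,T)$ states and actions, such that*
$$R_H^{\rm mem}(\mathcal M)\le R\qquad\text{and}\qquad R_H^{\rm Mk}(\mathcal M)=\Omega\Big(\frac{R\,\Gamma}{\log\Gamma}\Big).$$
*In case (b), the set satisfies Assumption 1 with $\lambda=2$ and Assumption 2.*

For example, take $R=T=9$ and $H=M^4$ in case (a). Memory gives regret at most $9$, while every Markov algorithm pays $\Omega(H^{1/4}/\log H)$. As usual for minimax bounds, the set depends on $H$.

### 4.1. Proof Sketch

The instance has many arms, indexed by pairs $f=(g,b)$. Arm $f$ is optimal except on a small set $E_f$ of tasks, where it is slightly worse. To act optimally, it suffices to rule out all tasks in one set $E_f$.

An exploring episode first shows a random $f=(g,b)$, which rules out part of $E_f$. It then moves to a state that shows only $g$. Playing $b$ there rules out the rest of $E_f$. An agent with memory copies $b$ and is done.

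A Markov agent must fix its action at $g$ before it sees $b$. It knows the right action after the episode, but it is unlikely to see that $g$ again soon. It rules out tasks just as fast as the agent with memory, but they do not form a complete set $E_f$. We choose the sets so that none is covered even after a nearly linear number of explorations. The agent must then keep exploring or play an arm that may be wrong.

For case (b), every task receives a private "key" action, which gives separation and reachability. A key also lets the agent test any task it chooses. To make such tests unhelpful, we replace each task by many copies with different keys. This accounts for the square root in $M$.

## 5. Simulate-then-Replay: Matching Upper Bounds

We now convert an algorithm $\mathbb A$ with memory into a Markov algorithm. Throughout Sections 5.1–5.3, we assume that
$$\max_iR_H(\mathcal M_i,\mathbb A)\le R,\qquad R\ge T.$$
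We cannot give $\mathbb A$ real data, because we cannot run its policies. Instead, we simulate it in a reference model and replay its projected policies slowly in the test task.

**Median model.** Let $\mathcal D_0$ be a set of candidate tasks, and fix $(s,a)$. For $j\in\mathcal D_0$, let $\varrho_j$ be the least number such that $\sqrt{D_{jk}(s,a)}\le\varrho_j$ for more than half of the $k\in\mathcal D_0$. The *median model* $\mathcal M_0$ takes its reward and transition at $(s,a)$ from a task that minimizes $\varrho_j$. The discrepancy of task $j$ along a policy $\pi$ is
$$e_j(\pi)=\mathbb E_{0,\pi}\sum_{t=1}^TD_{0j}(s_t,a_t).$$
All projections are taken in $\mathcal M_0$, so $e_j(\bar\pi)=e_j(\pi)$.

**Runs and suspects.** Fix $\delta\le1/32$. A *run* is a simulation of $\mathbb A$ for $H$ episodes in $\mathcal M_0$, producing policies $\pi_1,\dots,\pi_H$. For each task $j$, let
$$u_j=\min\Big\{n:\sum_{m\le n}e_j(\pi_m)>\delta\Big\},$$
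with $u_j=H+1$ if there is no such $n$. Task $j$ is a *suspect* of the run if, for some $n<u_j$, the likelihood of the first $n$ simulated episodes under $\mathcal M_j$ is less than a quarter of their likelihood under $\mathcal M_0$. Informally, $\mathbb A$ may have dismissed a suspect because of a lucky simulated observation. Suspects can be computed without interacting with the test task.

**Replay.** Let $K=1600TL$ and $N=\lceil K/\delta\rceil$. *Block $n$* of a run consists of $N$ test episodes with the Markov policy $\bar\pi_n$. The blocks of a run are always played in order.

> **Algorithm 1: Simulate-then-Replay**
>
> 1. Initialize $\mathcal D=[M]$. Let $\Lambda_j$ denote the likelihood under task $j$ of all real outcomes so far.
> 2. Start a *phase*: set $\mathcal D_0=\mathcal D$ and build its median model $\mathcal M_0$.
> 3. Draw fresh runs, and play test episodes according to one of the three rules below.
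> 4. After every test episode, remove from $\mathcal D$ each $j$ with $\Lambda_j<e^{-L}\max_{k\in[M]}\Lambda_k$.
> 5. As soon as $|\mathcal D|\le\frac34|\mathcal D_0|$, abandon the phase and return to line 2. If $\mathcal D$ is empty, play any Markov policy until the end.

A run costs about $NR$, provided that the test task is not one of its suspects. Each task is a suspect with probability $O(\delta)$. The three rules handle this event in different ways, and each matches one branch of Theorem 4.1.

### 5.1. Resampling the Run

The first rule sets $\delta=1/(32M)$, draws runs until one has no suspects, and replays that run.

**Theorem 5.1.** *For every set of tasks, Algorithm 1 with resampling has regret $O(TL^2MR)$.*

### 5.2. Racing Several Runs

The second rule tolerates suspects and limits the damage they cause. Let
$$\delta=\min\Big\{\tfrac1{32},\sqrt{R/(T\sqrt H)}\Big\},\qquad\eta=T\delta\sqrt H.$$
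Draw $L$ independent runs, all initially active. In round $n$, play block $n$ of every active run. Then give each active run the score $\sum_{m\le n}V_0(\pi_m)$. Deactivate those whose score trails the best active score by more than $16R+2\eta$.

**Theorem 5.2.** *For every set of tasks, Algorithm 1 with racing has regret*
$$O\Big(TL^3\Big(R+\sqrt{RT\sqrt H}\Big)\Big).$$

The slow replay costs about $R/\delta$. A run suspects the test task with probability about $\delta$, and the race caps its extra cost at about $T\sqrt H$. Balancing $R/\delta$ against $\delta T\sqrt H$ gives the geometric mean.

### 5.3. Testing the Suspects under Separation

Under Assumptions 1 and 2, any two tasks can be compared in a *duel* of $\lceil128L/\lambda^2\rceil$ Markov episodes, which the test task almost never loses (Lemma A.6). Dueling all tasks would cost $\tilde O(TM/\lambda^2)$. We only need to duel the suspects.

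The third rule sets $\delta=\min\{1/32,\lambda\sqrt{R/M}\}$ and draws $L$ independent runs. It holds a knockout tournament among all their suspects, and then replays a run of which the winner is not a suspect. If there is no such run, or if there are no suspects, it replays the first run.

**Theorem 5.3.** *Under Assumptions 1 and 2, Algorithm 1 with duels has regret*
$$O\big(TL^3\big(R+\sqrt{RM}/\lambda\big)\big).$$

### 5.4. Identification Does Not Need Memory

The algorithms of Mutti & Tamar (2024) identify the task and then commit to its optimal policy. For every strategy of this kind, the Markov restriction is indeed mild.

**Theorem 5.4.** *Suppose that an algorithm with memory names the test task after $n\ge1$ episodes, with error probability at most $1/8$ on every task. Then a Markov algorithm that explores for $O(nTL^2)$ episodes and then commits has regret $O(nT^2L^2)$.*

## 6. Related Works

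We know of no earlier comparison of $R_H^{\rm mem}$ and $R_H^{\rm Mk}$ that covers every finite set of MDPs. The closest works fall into three groups.

Mutti & Tamar (2024) formulate our problem, building on Chen et al. (2022), whose pairwise tests our duels follow. Mutti et al. (2025) bound the regret on separated bandits through a classification coefficient. Each round there contains one decision, so our question does not arise. For the class of all tabular MDPs, the lower bounds of Domingues et al. (2021) allow history-dependent algorithms, and Markov algorithms attain the minimax rate up to logarithms (Azar et al., 2017). Our gap comes from structure in the set of tasks.

Foster et al. (2023) characterize minimax regret through the constrained decision-estimation coefficient, up to estimation complexity and under growth conditions. Their characterization addresses regret of order at least $\sqrt H$, while our gap lies below that level. They run an algorithm in a reference model outside the class to prove lower bounds, and we use this device inside an algorithm. Reductions for delayed feedback (Joulani et al., 2013) also turn a frequently updated learner into a slower one. There the slower learner can obtain the same observations later, which fails in our instance.

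Memory is known to help in maximum entropy exploration (Mutti et al., 2022), in max@$k$ RL (Poiani et al., 2026), and when latent domains demand different actions (Yamin et al., 2026). In those problems, optimal behavior itself requires memory. In ours, the optimal policy is Markov and memory matters only for learning. Kwon et al. (2024) relate memoryless and history-dependent exploration in latent MDPs, where the task is redrawn in each episode.

Several of our tools have known origins. Algorithm 1 combines halving (Littlestone, 1988), likelihood confidence sets (Liu et al., 2023) and the metric median (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). The race resembles regret balancing (Pacchiano et al., 2020). The sets in the lower bound are a random variant of superimposed codes (Kautz & Singleton, 1964).

## 7. Conclusion

We determined how much test-time regret can be lost by using Markov policies within episodes. Our bounds are tight in $R\ge T$, $M$ and $H$ up to logarithms, both in general and under constant separation. The loss is small for task identification and for slow rates, but it can be polynomial for fast rates.

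A factor of $T$ remains between our upper and lower bounds, and we have not shown that the dependence on $\lambda$ is necessary. The reduction is statistical, and we make no claim about its running time. These questions are left for future work.

## A. Missing Proofs

### A.1. Proof of Theorem 4.1

Fix an integer $q\ge32$, to be chosen at the end. Define
$$\rho=R/T,\qquad m=\lfloor q/2\rfloor,\qquad n=\lfloor\rho q/32\rfloor,\qquad d=\lceil\log_{4/3}(32q)\rceil,$$
$$G=[16q^2],\qquad F=G\times\{0,1\}^d,\qquad w=\lceil\log_2(32|F|)\rceil.$$
The set of *labels* is the disjoint union
$$I=([w]\times[q])\sqcup([d]\times[q]\times\{0,1\}).$$
Thus $|F|={\rm poly}(q)$ and $|I|=q(w+2d)=O(q\log q)$. Given maps $\phi:F\to[q]^w$ and $\psi:G\to[q]^d$, associate with $f=(g,b)$ the sets
$$U_f=\{(\ell,\phi_\ell(f)):\ell\in[w]\},\qquad W_f=\{(\ell,\psi_\ell(g),b_\ell):\ell\in[d]\},\qquad E_f=U_f\cup W_f.$$

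**Lemma A.1.** *Let $f_r=(g_r,b_r)$, $r\in[m]$, be independent and uniform in $F$. Let $J_r$ be the set of $\ell\in[d]$ with $\psi_\ell(g_r)\ne\psi_\ell(g_{r'})$ for all $r'\in[m]\setminus\{r\}$. There are fixed maps $\phi,\psi$ such that no $\phi_\ell$ is constant and*
$$\mathbb P\Big(\exists f\notin\{f_1,\dots,f_m\}:U_f\subseteq\bigcup_{r}U_{f_r}\Big)+\sum_{r}\mathbb E\,2^{-|J_r|}\le\frac18.$$

*Proof.* Draw the maps uniformly at random. If $f$ is not among the $f_r$, each element of $U_f$ is covered independently with probability at most $m/q\le1/2$. The first term therefore has mean at most $|F|2^{-w}\le1/32$.

The index $g_r$ equals another $g_{r'}$ with probability at most $m/|G|$. Otherwise, each $\ell$ lies in $J_r$ independently with probability at least $1/2$. The second term therefore has mean at most $m\big(m/|G|+(3/4)^d\big)\le1/32$.

By Markov's inequality, at least half of the pairs $(\phi,\psi)$ satisfy the display. The fraction with a constant $\phi_\ell$ is at most $wq^{1-|F|}<1/2$. ∎

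Fix such maps. Every label then lies outside some $E_f$.

**Hard instance.** Let $\epsilon=(72H\log(16|I|))^{-1/2}\le1/4$. The states are:

- the initial state $s_1$;
- a hint state $x_f$ for each $f\in F$, and a probe state $z_g$ for each $g\in G$;
- absorbing states $s_+$, $s_-$, and $o_\alpha$ for each $\alpha\in I$.

The reward is $1$ in $s_+$ and $0$ elsewhere. A task with label $\alpha$ has the following transitions.

- In $s_1$, *arm* $f$ leads to $s_+$ with probability $\frac34-\epsilon\mathbf 1\{\alpha\in E_f\}$, and otherwise to $s_-$.
- In $s_1$, the action *explore* leads to $s_-$ with probability $1-1/\rho$. Otherwise it *succeeds* and draws $f$ uniformly from $F$. It then leads to $o_\alpha$ if $\alpha\in U_f$, and to $x_f$ if not.
- In $x_{(g,b)}$, every action leads to $z_g$.
- In $z_g$, action $b'\in\{0,1\}^d$ leads to $o_\alpha$ if $\alpha\in W_{(g,b')}$, and to $s_-$ if not.

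We duplicate actions as needed to obtain a common action set. In case (a), there is one task per label.

In case (b), there are $2n$ tasks per label, and $s_1$ has an additional *key* action for each task. A wrong key leads to $s_-$. The key of the test task leads to a deterministic corridor with zero reward, occupied at steps $2,\dots,\lfloor T/2\rfloor-1$. The last corridor state has, for every state, an action leading there. Assumption 1 holds with $\lambda=2$ because of the keys, and Assumption 2 holds because of the corridor.

The corridor yields return at most $(T+3)/2\le\frac34(T-1)$. In both cases, therefore, every task has optimal value $\frac34(T-1)\ge T/2$, and arm $f$ is optimal exactly when $\alpha\notin E_f$.

**Regret with memory.** The agent explores until the first success. If it sees $x_{(g,b)}$, it plays $b$ in $z_g$. Either it reaches $o_\alpha$ and learns the label, or it learns that $\alpha\notin E_{(g,b)}$. In both cases it knows an optimal arm, which it plays from then on. It explores at most $\rho$ times in expectation, so its regret is at most $\rho T=R$.

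**Null model.** Fix a Markov algorithm. We may assume that its policies are deterministic, by drawing the action at every $(t,s)$ before the episode. Run it in the *null model*, where every arm reaches $s_+$ with probability $3/4$, all keys are wrong, and the tests $\alpha\in U_f$ and $\alpha\in W_f$ always fail.

Draw in advance the success coins of the explorations and the sequence $f_1,f_2,\dots$ used by the successes. Let $b'_r$ be the action played in $z_{g_r}$ at the $r$-th success, with $b'_r=0$ if that success never occurs. Consider four events.

1. Among the first $n$ exploration coins, at most $m$ succeed.
2. No $f\notin\{f_1,\dots,f_m\}$ has $U_f\subseteq\bigcup_{r\le m}U_{f_r}$.
3. For each $r\le m$, the vectors $b'_r$ and $b_r$ differ somewhere on $J_r$.
4. For every label and at all times, the likelihood ratio of the arm outcomes under that label to the null model is at least $1/2$.

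Event 1 fails with probability at most $(n/\rho)/(m+1)\le1/16$.

Since the policy is Markov, $b'_r$ depends on the current episode only through $g_r$. Hence $b_r$ is uniform and independent of $(b'_r,g_1,\dots,g_m)$, and Event 3 fails with probability at most $\sum_r\mathbb E2^{-|J_r|}$. By Lemma A.1, the probability that Event 2 or Event 3 fails is at most $1/8$.

For Event 4, fix a label $\alpha$. A pull of an arm $f$ with $\alpha\in E_f$ adds $\log(1-4\epsilon/3)$ or $\log(1+4\epsilon)$ to the log-ratio, and other pulls add zero. These two values are at most $6\epsilon$ apart. Their mean is at least $-16\epsilon^2/3$, because the Kullback–Leibler divergence is at most the $\chi^2$ divergence. The total drift is thus at least $-0.08$. By the maximal Azuma–Hoeffding inequality, the centered sum ever falls below $-1/2$ with probability at most
$$\exp\big(-1/(72H\epsilon^2)\big)=1/(16|I|).$$
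As $e^{-0.58}>1/2$, Event 4 fails with probability at most $1/16$.

All four events therefore hold with probability at least $3/4$. Assume that they do.

**Surviving tasks.** The *window* consists of the episodes up to and including the $n$-th one that does not pull an arm. If there is no such episode, it consists of all $H$ episodes. By Event 1, it contains at most $m$ successes. Call a label *cleared* if it lies in $U_{f_r}\cup W_{(g_r,b'_r)}$ for some $r\le m$. At most $m(w+d)\le|I|/2$ labels are cleared.

Every $E_f$ contains an uncleared label. For $f\notin\{f_1,\dots,f_m\}$, this is Event 2. For $f=f_r$, take the coordinate $\ell\in J_r$ given by Event 3. The label $(\ell,\psi_\ell(g_r),b_{r,\ell})$ is not cleared by index $r$, because the bit differs. It is not cleared by another index, because $\ell\in J_r$.

Call a task *alive* if its label is uncleared and its key, if it has one, is not tried in the window. At most $n$ keys are tried, so at least half of the tasks with each uncleared label are alive. In the window, an alive task gives every observed transition the same probability as the null model does, except for the arm outcomes. By Event 4, its likelihood ratio stays at least $1/2$.

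**Regret without memory.** Let $\Lambda_{i,h}$ be the likelihood ratio of task $i$ to the null model before episode $h$. A change of measure gives
$$\max_iR_H(\mathcal M_i,\mathbb A)\ge\mathbb E_{\rm null}\sum_{h=1}^H\frac1{|\mathcal M|}\sum_i\Lambda_{i,h}\,\Delta_i(\pi_h).$$
Consider an episode in the window. If it does not pull an arm, it has gap at least $T/2$ on every alive task. These are at least a quarter of all tasks, so the episode contributes at least $T/16$.

If it pulls arm $f$, it has gap at least $\epsilon T/2$ on the alive tasks with label in $E_f$. These are at least a fraction $1/(2|I|)$ of all tasks, so the episode contributes at least $\epsilon T/(8|I|)$.

The window either has $n$ episodes of the first kind or has $H$ episodes in total. Hence
$$R_H^{\rm Mk}(\mathcal M)\ge\frac{3T}4\min\Big\{\frac n{16},\frac{\epsilon H}{8|I|}\Big\}.\tag{1}$$

**Choice of $q$.** Take $q=\lfloor c\,\Gamma/\log\Gamma\rfloor$, with $c$ small enough that $|I|\le\Gamma$, and take $\Gamma_0$ large enough that $q\ge32$. The number of tasks is $|I|\le M$ in case (a), and $2n|I|\le\rho\Gamma^2\le M$ in case (b). In both cases $\sqrt H\ge\rho\Gamma^2$. Thus $n=\Omega(\rho\Gamma/\log\Gamma)$ and $\epsilon H/|I|=\Omega(\rho\Gamma/\sqrt{\log\Gamma})$. Substituting into (1) proves the theorem. ∎

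### A.2. Lemmas for Section 5

The first lemma is a stopped, one-sided form of Hellinger subadditivity (cf. Jayram, 2009; Foster et al., 2024).

**Lemma A.2.** *Let any algorithm interact with $\mathcal M_0$, with steps numbered consecutively across episodes. Define*
$$Z_m=\prod_{t\le m}\sqrt{P_j(y_t|s_t,a_t)/P_0(y_t|s_t,a_t)}.$$
*Let $\kappa$ be a bounded time such that each event $\{\kappa\ge t\}$ is determined before $y_t$ is drawn. Then*
$$\mathbb E_0(1-Z_\kappa)_+^2\le2\,\mathbb E_0\sum_{t\le\kappa}D_{0j}(s_t,a_t).\tag{2}$$
*Moreover, for a single episode let $X=\min\{1,8\sum_tD_{0j}(s_t,a_t)\}$. Every policy $\pi$ satisfies*
$$e_j(\pi)\le4T\,\mathbb E_{j,\pi}X.\tag{3}$$

*Proof.* Given the past and $(s_t,a_t)$, the next factor $\xi$ of $Z$ has $\mathbb E\xi=1-D_{0j}$ and $\mathbb E\xi^2\le1$. For $z\le1$, this gives $\mathbb E(1-z\xi)^2\le(1-z)^2+2D_{0j}$. For $z>1$, we have $(1-z\xi)_+\le(1-\xi)_+$. So $(1-Z)_+^2$ grows by at most $2D_{0j}$ per step in conditional expectation, which proves (2).

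For (3), let $\kappa\in\{0,\dots,T\}$ be the last step at which the running sum of $D_{0j}$ is at most $1/8$. The value of $X$ is known before $y_{\kappa+1}$ is drawn, so $\mathbb E_0[Z_\kappa^2X]\le\mathbb E_jX$. We use the elementary inequality
$$1\le2z^2+2(1-z)_+^2\qquad(z\ge0).\tag{4}$$
Together with (2), it gives
$$\mathbb E_0X\le2\mathbb E_jX+4\,\mathbb E_0\sum_{t\le\kappa}D_{0j}\le2\mathbb E_jX+\tfrac12\mathbb E_0X.$$
Hence $\mathbb E_0X\le4\mathbb E_jX$. Finally, $\sum_{t\le T}D_{0j}\le TX$. ∎

The next lemma transfers regret to the projected policy with an error linear in $e_j$, which is what preserves fast rates. Its proof is a total variance argument, as in Wang et al. (2024).

**Lemma A.3.** *Every policy $\pi$ and task $j$ satisfy*
$$\Delta_j(\bar\pi)\le4\Delta_j(\pi)+244\,Te_j(\pi).$$
*If $e_j(\pi)\le1$, then also $|V_0(\pi)-V_j(\pi)|\le29T\sqrt{e_j(\pi)}$.*

*Proof.* Write $e=e_j(\pi)$, and take costs $c_t(s,a)\ge0$. Let $g_t$ be the expected cost-to-go of $\pi$ in $\mathcal M_j$, as a function of the trajectory up to $s_t$, with $g_{T+1}=0$. Assume that $0\le g_t\le T$ everywhere. Let $C_0$ and $C_j$ be the expected total costs in the two models.

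Given the trajectory up to $(s_t,a_t)$, let $\mu_t$ and $v_t$ be the mean and variance of $g_{t+1}$ under $P_0$. Let $\mu_t-\zeta_t$ be its mean under $P_j$. Then $g_t$ is the average of $c_t+\mu_t-\zeta_t$ over $a_t$. Telescoping gives
$$|C_0-C_j|\le\Xi:=\sum_t\mathbb E_0|\zeta_t|.$$
Multiply the identity
$$P_0-P_j=2\sqrt{P_0}\big(\sqrt{P_0}-\sqrt{P_j}\big)-\big(\sqrt{P_0}-\sqrt{P_j}\big)^2$$
by $g_{t+1}-\mu_t$ and sum over outcomes. Cauchy–Schwarz gives $|\zeta_t|\le2\sqrt{2v_tD_{0j}}+2TD_{0j}$. The variances satisfy
$$\sum_t\mathbb E_0v_t\le\sum_t\mathbb E_0[g_t^2-\mu_t^2]\le\sum_t\mathbb E_0[2g_t(g_t-\mu_t)]=\sum_t\mathbb E_0[2g_t(c_t-\zeta_t)]\le2T(C_0+\Xi).$$
Therefore
$$\Xi\le4\sqrt{Te(C_0+\Xi)}+2Te\le4\sqrt{TeC_0}+\Xi/2+10Te,$$
and so
$$|C_0-C_j|\le8\sqrt{TeC_0}+20Te.\tag{5}$$
In particular, $C_j\le2C_0+36Te$ and $C_0\le2C_j+104Te$.

For the first claim, take $c_t(s,a)=V^*_{j,t}(s)-Q^*_{j,t}(s,a)$, the optimality gaps of task $j$. Any policy then has cost-to-go in $[0,T]$ in $\mathcal M_j$, and its $C_j$ equals its $\Delta_j$. The policies $\pi$ and $\bar\pi$ have the same $C_0$ and the same $e$. Hence
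$$\Delta_j(\bar\pi)\le2C_0+36Te\le4\Delta_j(\pi)+244Te.$$

For the second claim, take $c_t=r_j$ in (5). We have $D_{0j}=1$ wherever $r_0\ne r_j$, so $|V_0(\pi)-C_0|\le e$. The total error is at most $8T\sqrt e+21Te\le29T\sqrt e$. ∎

From now on, $i$ denotes the test task.

**Lemma A.4.** *With probability at least $1-(2M+H)e^{-L}$, task $i$ is never removed from $\mathcal D$, and in every phase the policies $\sigma_h$ deployed in the test task satisfy $\sum_he_i(\sigma_h)\le K$. This holds for any way of choosing the policies.*

*Proof.* For each $j$, the processes $\Lambda_j/\Lambda_i$ and $\sqrt{\Lambda_j/\Lambda_i}\,\exp(\sum D_{ij})$ are nonnegative supermartingales starting at $1$. Here the sum runs over all real steps so far. By Ville's inequality, all of them stay below $e^L$, except with probability $2Me^{-L}$. Then $i$ is never removed. Moreover, any $j$ that remains in $\mathcal D$ after an episode has $\Lambda_j\ge e^{-L}\Lambda_i$, and thus
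$$\sum D_{ij}\le3L/2.\tag{6}$$

Fix a phase and a pair $(s,a)$, and let $j_0$ be the task that the median model copies there. The closed balls of radii $\varrho_i$ and $\varrho_{j_0}\le\varrho_i$ around $i$ and $j_0$ each contain more than half of $\mathcal D_0$. They intersect, so $\sqrt{D_{0i}}\le2\varrho_i$. By minimality of $\varrho_i$, at least half of the $j\in\mathcal D_0$ have $\sqrt{D_{ij}}\ge\varrho_i$, and hence $D_{ij}\ge D_{0i}/4$.

Before the last episode of the phase, more than $\frac34|\mathcal D_0|$ tasks remain. For every $(s,a)$, at least $|\mathcal D_0|/4$ of these tasks have $D_{ij}(s,a)\ge D_{0i}(s,a)/4$. Summing (6) over the remaining tasks shows that $\sum D_{0i}\le24L$ over the phase, excluding its last episode. The variables $X_h$ of Lemma A.2, with $j=i$, therefore sum to at most $192L+1\le193L$ over the whole phase.

Let $\bar X_h$ be the conditional mean of $X_h$ given the past and $\sigma_h$. Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so $\exp\sum_h(\bar X_h/2-X_h)$ is a supermartingale within the phase. Except with probability $e^{-L}$, we get $\sum_h\bar X_h\le388L$. Then (3) gives $\sum_he_i(\sigma_h)\le1552TL\le K$. A union bound over at most $H$ phases completes the proof. ∎

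**Lemma A.5.** *In a fresh run, each task is a suspect with probability at most $8\delta$. Moreover,*
$$Y:=\mathbf 1\{i\text{ is not a suspect}\}\sum_{n\le\min\{u_i,H\}}\Delta_i(\pi_n)\qquad\text{satisfies}\qquad\mathbb EY\le4R.$$

*Proof.* Fix $j$. Whether $n<u_j$ is known before episode $n$ is simulated. Stop the simulation before episode $u_j$, or earlier at the end of the first episode with $Z<1/2$. The expected sum of $D_{0j}$ up to this time is at most $\mathbb E\sum_{n<u_j}e_j(\pi_n)\le\delta$. If $j$ is a suspect, then $(1-Z)_+^2\ge1/4$ at this time. By (2), this has probability at most $8\delta$.

Now take $j=i$. If $i$ is not a suspect and $n\le u_i$, then $Z^2_{(n-1)T}\ge1/4$. Hence
$$\mathbb EY\le4\sum_{n\le H}\mathbb E_0\big[Z^2_{(n-1)T}\,\Delta_i(\pi_n)\big]\le4\sum_{n\le H}\mathbb E_i\,\Delta_i(\pi_n)\le4R,$$
where $\mathbb E_i$ refers to $\mathbb A$ interacting with $\mathcal M_i$. ∎

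**Lemma A.6.** *Under Assumptions 1 and 2, for any $j\ne k$ there is a duel of $\lceil128L/\lambda^2\rceil$ Markov episodes that eliminates one of $j$ and $k$. It eliminates the test task with probability at most $e^{-L}$.*

*Proof.* Choose $(s,a)$ and $B\subseteq\mathcal S$ with $p_j(B|s,a)-p_k(B|s,a)\ge\lambda/2$. Take the policy of Assumption 2 for state $s$ in task $j$, modified to play $a$ in $s$. Let $\beta_j$ and $\beta_k$ be its probabilities of reaching $s$ in the two tasks. Markov's inequality gives $\beta_j\ge1/2$.

The total variation between the two trajectory laws is at least $|\beta_j-\beta_k|$. By considering the first transition from $s$, it is also at least
$$\beta_jp_j(B|s,a)-\beta_kp_k(B|s,a)\ge\lambda/4-|\beta_j-\beta_k|.$$
It is therefore at least $\lambda/8$, and the squared Hellinger distance is at least $\lambda^2/128$.

Run the policy for $n=\lceil128L/\lambda^2\rceil$ episodes, and eliminate the task with the smaller likelihood on these episodes. Suppose that the test task is $j$ or $k$. Markov's inequality for the square root of the likelihood ratio shows that it loses or ties with probability at most $(1-\lambda^2/128)^n\le e^{-L}$. ∎

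### A.3. Proofs of Section 5

**Common steps.** Let $\mathcal E$ be the event that the conclusion of Lemma A.4 holds and that the test task loses no duel. It fails with probability at most $(2M+2H)e^{-L}\le1/H$, so its complement contributes at most $T$ to the regret. There are at most $1+\log_{4/3}M\le2L$ phases.

On $\mathcal E$, suppose that block $n$ of a run is completed within a phase. Then $N\sum_{m\le n}e_i(\pi_m)\le K$, so $n<u_i$. Every block that is started therefore has $n\le u_i$. If $i$ is not a suspect of the run, it follows that
$$\sum_{\text{started blocks }n}\Delta_i(\pi_n)\le Y.\tag{7}$$
By Lemmas A.3 and A.4, the regret of all replay episodes in a phase is, on $\mathcal E$, at most
$$4N\sum_{\text{runs}}\ \sum_{\text{started blocks }n}\Delta_i(\pi_n)+244\,TK.\tag{8}$$
Note that $N=O(TL/\delta)$ and $TK=O(TLR)$.

In each of the next three proofs, we bound the regret of a phase on $\mathcal E$ by a nonnegative function of that phase's runs alone. We then take the expectation of this function given the start of the phase. The runs are fresh, so Lemma A.5 applies and no conditioning on $\mathcal E$ is involved.

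**Proof of Theorem 5.1.** A run has a suspect with probability at most $8\delta M=1/4$. The accepted run therefore has $\mathbb EY\le16R/3$. By (7) and (8), a phase costs $O(NR+TK)=O(TLMR)$ in expectation. Summing over the phases proves the claim. ∎

**Proof of Theorem 5.2.** Call a run *good* if $i$ is not its suspect and $Y\le16R$. By Lemma A.5, a run is good with probability at least $1-8\delta-1/4\ge1/2$. The event that no run is good has probability at most $2^{-L}\le1/H$, and it contributes at most $T$ per phase. Assume that a good run exists and that $\mathcal E$ holds.

After a completed round $n$, every run that took part has $n<u_i$. Also $n\le H/N\le H\delta/K$. By Lemma A.3 and Cauchy–Schwarz, each such run satisfies
$$\Big|\sum_{m\le n}V_0(\pi_m)-\Big(nV_i^*-\sum_{m\le n}\Delta_i(\pi_m)\Big)\Big|\le29T\sqrt{n\delta}\le29T\delta\sqrt{H/K}\le\eta.\tag{9}$$
Thus every active score is at most $nV_i^*+\eta$, while a good active run scores at least $nV_i^*-16R-\eta$. By induction, a good run is never deactivated.

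Any run that survives round $n$ consequently scores at least $nV_i^*-32R-3\eta$. By (9), it has $\sum_{m\le n}\Delta_i(\pi_m)\le32R+4\eta$. A run starts at most one block after the last round it survives. Hence every run satisfies
$$\sum_{\text{started blocks }n}\Delta_i(\pi_n)\le32R+4\eta+T.$$
We use this bound for the runs that suspect $i$, and (7) for the others. By (8) and Lemma A.5, the expected cost of a phase is at most
$$4NL\big[4R+8\delta(33R+4\eta)\big]+244TK+T=O\big(TL^2(R/\delta+T\delta\sqrt H)\big).$$
Our choice of $\delta$ makes this $O\big(TL^2(R+\sqrt{RT\sqrt H})\big)$. Summing over the phases proves the claim. ∎

**Proof of Theorem 5.3.** The number of duels is at most the total number of suspects, whose expectation is at most $8\delta ML$. The duels therefore cost $O(TL^2\delta M/\lambda^2)$ per phase.

Task $i$ is a suspect of all $L$ runs with probability at most $(8\delta)^L\le1/H$, which contributes at most $T$ per phase. Otherwise, on $\mathcal E$, the selected run does not suspect $i$. Indeed, either $i$ is a suspect of no run, or it enters the tournament and wins.

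By (7) and (8), the replay then costs at most $4N\sum_{\text{runs}}Y+244TK$, which has expectation $O(TL^2R/\delta)$. A phase therefore costs
$$O\big(TL^2(R/\delta+\delta M/\lambda^2)\big)=O\big(TL^2(R+\sqrt{RM}/\lambda)\big).$$
Summing over the phases proves the claim. ∎

**Proof of Theorem 5.4.** We keep the phases of Algorithm 1 and replace line 3. Consider the identification algorithm interacting with $\mathcal M_0$, and the random policy that it uses in a uniformly chosen episode among its $n$ episodes. Let $\sigma$ be the Markov projection of this mixture of policies. Then $n\,e_j(\sigma)$ is the expected sum of $D_{0j}$ over the whole simulation. By (2) and (4),
$$\mathbb P_0(\text{output}\ne j)\le2\,\mathbb P_j(\text{output}\ne j)+4n\,e_j(\sigma)\le\tfrac14+4n\,e_j(\sigma).$$
If $e_j(\sigma)\le1/(32n)$, the simulation outputs $j$ with probability at least $5/8$. At most one task $j$ can have this property.

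Play $\sigma$ throughout the phase. If the phase reaches $32nK$ episodes, commit to an optimal Markov policy of that task, or to any Markov policy if there is no such task. On $\mathcal E$, we then have $32nK\,e_i(\sigma)\le K$, so that task is $i$. The algorithm explores for at most $2L\cdot32nK=O(nTL^2)$ episodes, each with regret at most $T$. The complement of $\mathcal E$ adds at most $T$. ∎
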